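# Exact Average Consensus with Individual Privacy Against a Global Eavesdropper Needs $\Theta(N^{1/(2s+1)})$ Secret Bits for I.I.D. States with an Unknown $s$-Smooth Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much shared secret $N$ agents need to reach average consensus while hiding each initial state from an eavesdropper who reads every message. The states are independent samples from an $s$-Hölder density on $[0,1]$ with values in $[1/2,3/2]$. The eavesdropper knows the density, but the algorithm may not depend on it. For root-mean-square consensus error $\Delta$, let $B=\min\{N^{1/(2s+1)},1/(\Delta\sqrt N)\}$. It is shown that, for every discrete-time algorithm whose discrete shared secret has entropy below a small multiple of $B$, some such density lets the eavesdropper locate nearly all initial states to within $O(1/B)$. Conversely, for $B\ge1$, an algorithm with edge-based perturbations and $O(B)$ secret bits keeps the leakage about each single state below any fixed level, on every strongly connected and balanced graph. One version of it also protects, against a single honest-but-curious agent, every agent that has another neighbor.

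## I. Introduction

In the standard average consensus algorithm [2], the first message of an agent is its initial state. Correlated noises [3] and edge-based masks [4] hide this state from curious participants. An external eavesdropper who reads every link is harder to defeat. The usual remedies give up accuracy [5], rely on computational hardness [6], or assume that some parameters are secret [7].

Xiong and Li [1] proposed a particularly economical remedy of the last kind. Their agents add perturbations to the edges and share a single secret gain. An internal attacker can then identify a state only if it is the sole neighbor of its target, and an eavesdropper can identify no state at all. This suggests that one small secret could protect every member of an arbitrarily large network.

Information theory offers two conflicting precedents. Hiding uniform inputs *jointly* requires a secret of length linear in $N$ [8], even when a fixed fraction of the information may leak [9]. On the other hand, a *single encoder* can force nearly maximal estimation error with a secret of constant length [10], [11], and under a symmetry assumption one bit suffices [12]. Short keys for a single encoder with unknown source statistics are constructed in [13]. These results do not determine the cost of hiding each state *individually* when different agents hold the states.

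In this paper, we determine that cost up to constant factors for i.i.d. states with an unknown $s$-Hölder density bounded between $1/2$ and $3/2$. For root-mean-square consensus error $\Delta\ge0$, define

$$B=\min\Big\{N^{1/(2s+1)},\ \frac1{\Delta\sqrt N}\Big\},\tag{1}$$

with $1/0=\infty$. Specifically, three results are proved in this model.

1. The discrete-time algorithm of [1], with independently drawn perturbations, leaves the eavesdropper a squared error of at most $1/4$ *summed over the whole network*.
2. Every discrete-time algorithm whose discrete secret has entropy at most a small multiple of $B$ discloses nearly all states to within $O(1/B)$, for some admissible density. It may be nonlinear and randomized, send real numbers, and run forever.
3. For $B\ge1$, $O(B)$ bits suffice to make the leakage about every single state small, on every strongly connected and balanced graph. With long messages, the topological condition of [1] against an internal attacker is retained as well.

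Compared with [8], [9], the lower bound applies to a much weaker privacy requirement. Compared with the causal disclosure model of [11], it gives the eavesdropper no observation of any state. To our knowledge, neither the rate (1) nor a polynomial gap between a network and a single encoder was known for this problem. The main tool is a relative-entropy form of the cut-and-paste property from communication complexity [14], applied here to *values of the secret* instead of inputs.

Section II states the problem. Section III proves the lower bounds, and Section IV gives the matching algorithm. Section V compares the result with a single encoder, and Section VI concludes.

## II. Problem Formulation

Consider $N\ge3$ agents on a directed graph $\mathcal G=(\mathcal V,\mathcal E)$. The in- and out-neighbor sets of agent $i$ are $\mathcal N_i^{in}$ and $\mathcal N_i^{out}$. Its initial state is $x_i$, and $\bar x=\frac1N\sum_ix_i$. Logarithms are natural, and $D(\cdot\|\cdot)$ denotes relative entropy.

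**Assumption 1.** $\mathcal G$ is strongly connected, and $|\mathcal N_i^{in}|=|\mathcal N_i^{out}|=d_i$ for all $i$.

Let $\mathcal P_0$ be the set of densities $p$ on $[0,1]$ with $1/2\le p\le3/2$. For $s>0$, put $r=\lceil s\rceil-1$ and let $\mathcal P_s$ consist of the $r$ times differentiable $p\in\mathcal P_0$ with $|p^{(r)}(u)-p^{(r)}(v)|\le|u-v|^{s-r}$. For $s=0$, put $r=0$.

**Assumption 2.** The states are i.i.d. with a density $p\in\mathcal P_s$. The algorithm may depend on $s$ but not on $p$.

Since $p\ge1/2$, we have $\operatorname{Var}(x_i)\ge1/24$.

The agents share a discrete secret $K$ with entropy $H(K)$. It collects all hidden gains, weights and keys. Agent $i$ also has a private seed $\xi_i$, uniform on $[0,1]$, and we write $\omega_i=(x_i,\xi_i)$. The secret, the seeds and the states are independent.

An *algorithm* produces real messages

$$y_t=F_t(\omega_{i(t)},K,y_1,\dots,y_{t-1}),\qquad t=1,2,\dots,\tag{2}$$

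where the senders $i(t)$ are fixed and the maps $F_t$ are measurable and defined for all arguments. Simultaneous and vector messages are listed one number at a time. Write $Y=(y_t)_{t\ge1}$ and $Y_T=(y_1,\dots,y_T)$.

The output $o_i$ of agent $i$, such as the limit of its state, is a measurable function of $(\omega_i,K,Y)$. The algorithm has *accuracy* $\Delta$ if $\mathbb E(o_i-\bar x)^2\le\Delta^2$ for all $i$ and all $p\in\mathcal P_s$. The lower bound lets each agent use all past messages, as in (2). The construction uses only the edges of $\mathcal G$.

Both kinds of attackers know $p$ and the algorithm. An external eavesdropper observes $Y$ and nothing else. An internal honest-but-curious agent knows $K$ and everything that it holds, generates or receives.

**Definition 1.** An algorithm is *$\delta$-private* if, for every $p\in\mathcal P_s$, every $i$ and every measurable $f:[0,1]\to[0,1]$,

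$$\mathbb E\big|\mathbb E[f(x_i)\mid Y]-\mathbb Ef(x_i)\big|\le\delta .$$

Taking $f(x)=x$ shows that every estimate of $x_i$ from $Y$ then has mean squared error at least $\operatorname{Var}(x_i)-\delta$.

In the scheme of [1], agent $i$ starts from a value $w_i[0]$ and sends $y_i^{(j)}=w_i[0]+\zeta_i^{(j)}$ to each out-neighbor $j$, where $\zeta_i^{(j)}$ is a perturbation. On a balanced graph, the updates can be written as

$$w_i[1]=w_i[0]+\epsilon_1\Big(\sum_{j\in\mathcal N_i^{in}}y_j^{(i)}-\sum_{j\in\mathcal N_i^{out}}y_i^{(j)}\Big),\tag{3}$$

$$w_i[k+1]=w_i[k]+\epsilon_2\sum_{j\in\mathcal N_i^{in}}(w_j[k]-w_i[k]),\qquad k\ge1.\tag{4}$$

The values $w_i[k]$, $k\ge1$, are sent unperturbed.

**Lemma 1 ([1], [2]).** Under Assumption 1, if $0<\epsilon_2<1/\max_id_i$, then every $w_i[k]$ converges to $\frac1N\sum_jw_j[0]$.

Our goal is to find the least $H(K)$ for which a $\delta$-private algorithm with accuracy $\Delta$ exists.

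## III. Lower Bounds and Privacy Analysis

### A. Privacy Loss Under One Secret Gain

In [1], $w[0]=x$ and the secret is $\epsilon_1$. In this subsection it may be an arbitrary real number.

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that the agents draw their perturbations from known laws, independently of one another, of $x$ and of $\epsilon_1$. Under (3) and (4), the eavesdropper has an estimate $\hat x$ with $\sum_i\mathbb E(\hat x_i-x_i)^2\le1/4$.

*Proof.* Let $y$ collect the first-round messages, and let $\eta_i$ be the bracket in (3). Let $\Pi$ be the orthogonal projection onto the span of $\eta$, and put $\mu=\mathbb E[x\mid y]$. The eavesdropper can compute

$$\hat x=w[1]+\Pi(\mu-w[1]).$$

Since $x-w[1]=-\epsilon_1\eta$, we have $x-\hat x=\Pi(x-\mu)$. This vanishes if $\eta=0$. Otherwise, the states are independent given $y$, so

$$\mathbb E\big[\|x-\hat x\|^2\mid y\big]=\sum_i\frac{\eta_i^2}{\|\eta\|^2}\operatorname{Var}(x_i\mid y)\le\frac14 .\qquad\blacksquare$$

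**Remark 1.** This is consistent with [1, Theorem 3], which concerns exact identification. However, the total error without the messages is at least $N/24$. The messages therefore remove all but a fraction $6/N$ of the uncertainty.

### B. Privacy Loss Under Arbitrary Updating Rules

Three lemmas are needed. In a *mixed run*, agent $i$ executes (2) with its own value $k_i$ in place of $K$. Such a run need not reach consensus and serves only as a tool of the proof. The first lemma is the familiar fact that public discussion preserves independence (see [14], [15]), in a form that covers all mixed runs at once.

**Lemma 2.** Fix $T$. There are probability kernels $W_t^{p,k}$ and $\rho_i^{p,k}$ such that, for every $p\in\mathcal P_0$ and every $(k_1,\dots,k_N)$, the law of $(Y_T,\omega_1,\dots,\omega_N)$ in the mixed run is

$$\prod_{t=1}^TW_t^{p,k_{i(t)}}(dy_t\mid y_{<t})\prod_{i=1}^N\rho_i^{p,k_i}(d\omega_i\mid y_{\le T}).\tag{5}$$

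Moreover, $\rho_i^{p,k}$ is proportional to $p(x_i)\rho_i^{1,k}$, where $1$ denotes the uniform density.

*Proof.* First let $p=1$, and let $\rho_{i,0}^k$ be uniform on $[0,1]^2$. At step $t$, put $\rho_{i,t}^k=\rho_{i,t-1}^k$ for $i\ne i(t)$. For $i=i(t)$, draw $\omega$ from $\rho_{i,t-1}^k(\cdot\mid y_{<t})$ and set $y_t=F_t(\omega,k,y_{<t})$. Disintegrate the resulting joint law as

$$W_t^{1,k}(dy_t\mid y_{<t})\,\rho_{i,t}^k(d\omega\mid y_{\le t}).$$

On Borel spaces, this can be done measurably for all $y_{<t}$ [19, Ch. 3]. Induction on $t$ gives (5) with $\rho_i^{1,k}=\rho_{i,T}^k$.

For general $p$, the joint law is multiplied by $\prod_ip(x_i)$. Put $Z_{i,t}^k=\int p(x_i)\,d\rho_{i,t}^k\ge1/2$ and define

$$W_t^{p,k}=\frac{Z_{i(t),t}^k}{Z_{i(t),t-1}^k}W_t^{1,k},\qquad\rho_i^{p,k}=\frac{p(x_i)}{Z_{i,T}^k}\rho_i^{1,k}.$$

These are probability kernels by the disintegration above. The factors $Z$ telescope and $Z_{i,0}^k=1$, which proves (5). $\blacksquare$

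**Lemma 3.** If an algorithm has accuracy $\Delta$, then for every $p\in\mathcal P_s$,

$$\lim_{T\to\infty}\sum_i\mathbb E\operatorname{Var}(x_i\mid K,Y_T)\le2N^2\Delta^2 .$$

*Proof.* By Lemma 2, the $\omega_j$ are independent given $(K,Y_T)$. Hence

$$\sum_{j\ne i}\mathbb E\operatorname{Var}(x_j\mid K,Y_T)=\mathbb E\operatorname{Var}(N\bar x\mid\omega_i,K,Y_T).$$

By martingale convergence, the right side tends to $\mathbb E\operatorname{Var}(N\bar x\mid\omega_i,K,Y)\le N^2\Delta^2$. Add the bounds for $i=1$ and $i=2$. $\blacksquare$

Now let $\theta$ be uniform on a finite set, independent of $K$ and the seeds, and run the algorithm with density $p_\theta\in\mathcal P_0$. Let $(K',x')$ be a conditionally independent copy of $(K,x)$ given $(\theta,Y_T)$. Thus $x'$ is a sample from the posterior of an eavesdropper who knows the density.

For $A\subseteq\mathcal V$, let $x^A$ agree with $x$ on $A$ and with $x'$ elsewhere. Let

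$$\pi(\theta\mid h)\propto\prod_ip_\theta(h_i)$$

be the posterior of $\theta$ given an ordinary i.i.d. sample $h$. The next lemma says that, when the secret is short and the consensus accurate, all the vectors $x^A$ lead to nearly the same inference about $\theta$.

**Lemma 4.** Suppose that every $p_\theta$ is $\Lambda$-Lipschitz, and put $V=\sum_i\mathbb E\operatorname{Var}(x_i\mid\theta,K,Y_T)$. Then, for every $A\subseteq\mathcal V$,

$$\mathbb E\,D\big(\mathbb P(\theta\in\cdot\mid x,x')\,\big\|\,\pi(\cdot\mid x^A)\big)\le H(K)+4\Lambda^2V.\tag{6}$$

*Proof.* Let $P$ be the law of $(\theta,K,K',Y_T,x,x')$. Define another law $Q$ on these variables as follows.

- Draw $\theta,K,K'$ independently from their marginals, and draw an i.i.d. sample $h$ from $p_\theta$.
- Generate $Y_T$ by the mixed run on $h$ in which the agents in $A$ use $K$ and the others use $K'$. Set $x^A=h$.
- Draw the remaining coordinates independently: $x_i$ from $\rho_i^{1,K}(\cdot\mid Y_T)$ for $i\notin A$, and $x_i'$ from $\rho_i^{1,K'}(\cdot\mid Y_T)$ for $i\in A$. The seed coordinates are discarded.

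Once $h$ is drawn, $\theta$ is not used again. Hence $Q(\theta\mid x,x')=\pi(\theta\mid x^A)$. By data processing and the chain rule, the left side of (6) is at most $D(P\|Q)$. We bound this divergence in two steps.

*Step 1: the variables $(\theta,K,K',Y_T)$.* By (5) and the chain rule, they contribute

$$D(P_{\theta KK'}\|P_\theta P_KP_{K'})+\sum_{t=1}^T\mathbb E\,D\big(P(dy_t\mid\theta,K,K',y_{<t})\,\big\|\,W_t^{p_\theta,K_t}(dy_t\mid y_{<t})\big),$$

where $K_t=K$ if $i(t)\in A$ and $K_t=K'$ otherwise. The law of $(\theta,K,K',Y_T)$ under $P$ is invariant under exchanging $K$ and $K'$. So each summand has the same value for both choices of $K_t$, and the whole expression does not depend on $A$.

For $A=\mathcal V$, the mixed run is the true run and $K'$ is independent of it under $Q$. The expression therefore equals $I(K';\theta,K,Y_T)\le H(K)$.

*Step 2: the variables $(x,x')$.* Given $(\theta,K,K',Y_T)$, the $2N$ coordinates are independent under both laws. For each $i$, one of $x_i,x_i'$ has the same conditional law under $P$ and $Q$. The other has law $\rho_i^{p_\theta,\cdot}$ under $P$ and $\rho_i^{1,\cdot}$ under $Q$. By the same symmetry, the contribution is $\sum_i\mathbb E\,D(\rho_i^{p_\theta,K}\|\rho_i^{1,K})$.

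Let $u,u'$ be independent copies of $p_\theta(x_i)$ under $\rho_i^{p_\theta,K}$. The density of $\rho_i^{p_\theta,K}$ with respect to $\rho_i^{1,K}$ is $u\,\mathbb E[1/u]$. By Jensen's inequality and $u,u'\ge1/2$,

$$D(\rho_i^{p_\theta,K}\|\rho_i^{1,K})\le\log\big(\mathbb Eu\;\mathbb E[1/u]\big)\le\mathbb E\frac{(u-u')^2}{2uu'}\le4\Lambda^2\operatorname{Var}(x_i\mid\theta,K,Y_T).$$

Taking expectations and summing over $i$ completes the proof. $\blacksquare$

We can now prove the main lower bound. It uses the standard hypercube of perturbed densities from nonparametric estimation [16].

**Theorem 2.** For every $s\ge0$ and $\eta\in(0,1)$, there is $c=c(s,\eta)>0$ with the following property. Under Assumption 2, if an algorithm (2) has accuracy $\Delta$ and $H(K)\le cB$, then there are $p\in\mathcal P_s$ and estimates $\hat x_i(Y)\in[0,1]$ such that

$$\frac1N\sum_{i=1}^N\mathbb P\Big(|\hat x_i-x_i|>\frac1{cB}\Big)\le\eta .$$

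*Proof.* Let $c_1\le1/4$ be a small positive constant, fixed at the end, and put $c=c_1^2$. If $c_1B<1$, then $1/(cB)>1$ and the claim is trivial. Otherwise, put

$$n=\lfloor c_1B\rfloor\ge c_1B/2,\qquad a=\sqrt{n/N}\le1/2 .$$

*Step 1: the densities.* Let $\psi(u)=(1-2u)e^{-1/(u(1-u))}$ on $(0,1)$ and $\psi=0$ elsewhere. This function is smooth, odd about $1/2$, and bounded by $1$. Divide $[0,1]$ into $n$ equal cells, and put

$$\psi_b(x)=\psi(nx-b+1),\qquad p_\theta=1+a\sum_{b=1}^n\theta_b\psi_b,\qquad\theta\in\{-1,1\}^n .$$

Then $p_\theta\in\mathcal P_0$, and every cell has probability $1/n$. For $s>0$ and a constant $C_s$,

$$|p_\theta^{(r)}(u)-p_\theta^{(r)}(v)|\le C_s\,an^r\min\{1,n|u-v|\}\le C_s\,an^s|u-v|^{s-r}.$$

Since $an^s\le c_1^{s+1/2}$, we have $p_\theta\in\mathcal P_s$ for small $c_1$.

Each $p_\theta$ is Lipschitz with $\Lambda=an\|\psi'\|_\infty$. Also, $n\Delta\sqrt N\le c_1$. By Lemma 3, we can fix $T$ such that $4\Lambda^2V\le9\|\psi'\|_\infty^2c_1^2n$. Since $H(K)\le2c_1n$, the right side of (6) is at most $\gamma n$, where

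$$\gamma=2c_1+9\|\psi'\|_\infty^2c_1^2 .$$

*Step 2: comparing $A$ with its complement.* Put $g_b=\operatorname{artanh}(a\psi_b)$ and $\ell_b(h)=\sum_ig_b(h_i)$. Under $\pi(\cdot\mid h)$, the signs $\theta_b$ are independent with means $\tanh\ell_b(h)$. The divergence from a product law is at least the sum of the marginal divergences. Thus (6) and Pinsker's inequality give

$$\sum_b\mathbb E\big(\mathbb E[\theta_b\mid x,x']-\tanh\ell_b(x^A)\big)^2\le2\gamma n .$$

Applying this to both $A$ and $A^c$ yields

$$\sum_b\mathbb E\big(\tanh\ell_b(x^A)-\tanh\ell_b(x^{A^c})\big)^2\le8\gamma n.\tag{7}$$

Choose $A$ uniformly at random, independently of everything else. Let $\sigma_i=1$ on $A$ and $\sigma_i=-1$ elsewhere. The two arguments of $\tanh$ in (7) are $\mu_b\pm Z_b$, where

$$\mu_b=\frac{\ell_b(x)+\ell_b(x')}2,\qquad Z_b=\frac12\sum_i\sigma_i\big(g_b(x_i)-g_b(x_i')\big).$$

Let $\tau_b^2=\mathbb E_AZ_b^2=\frac14\sum_i(g_b(x_i)-g_b(x_i'))^2$. Since $\mathbb E_AZ_b^4\le3\tau_b^4$, we have $\mathbb E_A[Z_b^2;\,|Z_b|\le3\tau_b]\ge\frac23\tau_b^2$.

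Fix $R>0$, and call cell $b$ *good* if $|\mu_b|\le R$ and $\tau_b\le R$. On $[-4R,4R]$, the derivative of $\tanh$ is at least $\cosh^{-2}(4R)$. Therefore (7) implies

$$\sum_b\mathbb E[\tau_b^2;\ b\text{ good}]\le3\gamma n\cosh^4(4R).\tag{8}$$

*Step 3: the other cells.* Given $\theta$, each of $x$ and $x'$ is an i.i.d. sample from $p_\theta$. The function $g_b$ is supported on cell $b$, has integral zero, and satisfies $|g_b|\le2a$. As $Na^2/n=1$, the conditional mean of $\ell_b(x)$ is at most $2$ in absolute value, and its conditional variance is at most $4$. Hence $\mathbb E\mu_b^2\le8$.

Let $N_b$ and $N_b'$ count the coordinates of $x$ and $x'$ in cell $b$. Both are binomial with parameters $N$ and $1/n$, and $\tau_b^2\le2a^2(N_b+N_b')$. Thus $\mathbb E\tau_b^2\le4$ and $\mathbb E\tau_b^4\le16(1+a^2)\le20$.

By Markov's inequality, a cell fails to be good with probability at most $12/R^2$. The Cauchy–Schwarz inequality now gives

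$$\mathbb E[\tau_b^2;\ b\text{ not good}]\le16/R.\tag{9}$$

*Step 4: the attack.* Let $E_i$ be the event that $x_i$ and $x_i'$ lie in different cells, and put $\Psi=\sum_b|\psi_b|$. Since $|g_b|\ge a|\psi_b|$,

$$\sum_b\tau_b^2\ge\frac{a^2}4\sum_i\Psi(x_i)^2\mathbf 1_{E_i}.$$

Combining this with (8) and (9), we obtain, for every $t>0$,

$$\frac1N\sum_i\mathbb P(E_i)\le\frac32\operatorname{Leb}\{u\in[0,1]:|\psi(u)|<t\}+\frac{64}{Rt^2}+\frac{12\gamma\cosh^4(4R)}{t^2}.$$

The function $\psi$ is nonzero almost everywhere on $[0,1]$. We can therefore choose $t$, then $R$, and then $c_1$, depending only on $s$ and $\eta$, so that each term is at most $\eta/3$.

Outside $E_i$, we have $|x_i'-x_i|\le1/n\le1/(cB)$. The vector $x'$ can be generated from $(\theta,Y_T)$ and independent randomness. Some value of $\theta$ and of that randomness does at least as well as the average. Fixing them gives $p$ and $\hat x$. $\blacksquare$

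**Remark 2.** Theorem 2 places no restriction on the graph, the private randomness or the amount of communication. For exact consensus and $s=0$, it shows that a secret of linear length is needed even to keep a fixed fraction of the agents from being located to within $O(1/N)$.

## IV. An Updating Rule with an Order-Optimal Secret and Privacy Analysis

In this section, Assumptions 1 and 2 hold and $B\ge1$. Fix $\delta\in(0,1)$ and put $\beta=\delta/5$.

The agents first learn the density by randomized response [17]. Each then hides its value among decoys, much as a password is hidden among honeywords [18]. The scheme of [1] averages all the candidates, and the secret tells the agents which results to read.

**Working values.** Let $n=\lceil B\rceil$. We define a value $v_i$, a probability measure $\lambda$, and a space $\mathcal S\subseteq L^2(\lambda)$.

*Case 1: $B=N^{1/(2s+1)}$.* Put $v_i=x_i$ and let $\lambda$ be Lebesgue measure. Let $\mathcal S$ consist of the piecewise polynomials of degree at most $r$ on $n$ equal cells.

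*Case 2: $B<N^{1/(2s+1)}$.* Let $v_i$ be the unbiased random rounding of $x_i$ to the two nearest points of $\{0,1/n,\dots,1\}$. Let $\lambda$ be the law of the rounding of a uniform variable, and let $\mathcal S=L^2(\lambda)$.

In both cases, $v_i$ has a density $q\in[1/2,3/2]$ with respect to $\lambda$, the space $\mathcal S$ contains the constants, and

$$\dim\mathcal S\le3(s+1)B,\qquad\operatorname{dist}(q,\mathcal S)^2\le B/N.\tag{10}$$

In Case 1, the second bound follows from Taylor's theorem and $n^{-2s}\le B/N$; for $s=0$, compare $q$ with the constant $1$. In Case 2, the distance is zero.

**Reports and decoys.** The report $z_i$ equals $v_i$ with probability $\beta$, and is otherwise an independent sample from $\lambda$. Let $(e_l)$ be an orthonormal basis of $\mathcal S$. Define $q_i$ by clipping the function

$$\frac1\beta\Big(\frac1{N-1}\sum_{j\ne i}\sum_le_l(z_j)e_l-(1-\beta)\Big)\tag{11}$$

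to $[1/2,3/2]$. Let $\lambda_i$ be the mixture of the point mass at $z_i$, with weight $\beta$, and $\lambda$, with weight $1-\beta$. The decoy law $\hat\nu_i$ is the probability measure proportional to $q_i\lambda_i$.

**The secret.** Choose an integer $1\le J\le B$, and divide the agents into $J$ groups whose sizes differ by at most one. Put $C_0=1300(s+1)$ and

$$M=\Big\lceil\beta^{-2}\exp\Big(\frac{2C_0B}{\beta^3J}\Big)\Big\rceil.\tag{12}$$

The secret $K=(K_1,\dots,K_J)$ is uniform on $\{1,\dots,M\}^J$.

> **Algorithm 1: Average Consensus with Learned Decoys.**
>
> 1. Each agent $i$ forms $v_i$ and $z_i$. The reports are flooded through the network.
> 2. Agent $i$, in group $g$, forms $u_i\in\mathbb R^M$. Entry $K_g$ is $v_i$, and the other entries are independent samples from $\hat\nu_i$.
> 3. Agent $i$ sets $w_i[0]$ to the $J\times M$ matrix with row $g$ equal to $u_i$ and all other rows zero.
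> 4. The agents run (3) and (4) entrywise, with $\epsilon_1=1$, $\epsilon_2$ as in Lemma 1, and independent centered Gaussian perturbations of standard deviation $N/\beta$.
> 5. Agent $i$ privately computes $o_i[k]=\sum_{g=1}^J(w_i[k])_{g,K_g}$.

**Theorem 3.** Algorithm 1 has accuracy $\Delta$, and it is exact in Case 1. Its secret satisfies $H(K)\le C(s,\delta)B$.

*Proof.* By Lemma 1, $o_i[k]\to\bar v=\frac1N\sum_jv_j$. In Case 1, $\bar v=\bar x$. In Case 2, $\mathbb E(\bar v-\bar x)^2\le1/(4n^2N)\le\Delta^2$. Finally,

$$H(K)=J\log M\le B\log(2/\beta^2)+2C_0B/\beta^3 .\qquad\blacksquare$$

### A. Privacy Against an Internal Honest-but-curious Agent

The next proof quantifies the compensation argument of [1, Lemma 3].

**Theorem 4.** Let $m$ be an honest-but-curious agent in Algorithm 1. Suppose that agent $i$ is joined to another member $j$ of its group by a path avoiding $m$, where edge directions are ignored. Then every estimate $\hat x$ formed by $m$ satisfies

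$$\mathbb E(\hat x-x_i)^2\ge\tfrac12\operatorname{Var}(x_i)-\beta .$$

*Proof.* We may assume that $\hat x\in[0,1]$. Let $E$ be the event that both $i$ and $j$ drew their reports from $\lambda$, so that $\mathbb P(E)\ge1-2\beta$. Given $E$, the pairs $(x_i,v_i)$ and $(x_j,v_j)$ are i.i.d. They are independent of the secret, the reports, the decoys, the perturbations and the other agents' data.

Swap these two pairs. If $g$ is their group, entry $(g,K_g)$ of $w_i[0]$ changes by $t=v_j-v_i$, and that of $w_j[0]$ changes by $-t$. Follow a simple path from $i$ to $j$ avoiding $m$. In this entry, add $t$ to the first-round message on each forward edge and subtract $t$ on each backward edge. Keep all other first-round messages fixed. By (3), $w[1]$ is unchanged, and hence so is everything that $m$ receives.

These messages arise from shifting at most one perturbation per edge, by at most $2$. The perturbations of $m$ are not shifted. The shift has norm at most $2N$, so by Pinsker's inequality it changes the Gaussian law by at most $\beta$ in total variation. For fixed data, the views of $m$ before and after the swap are therefore within $\beta$ in total variation. Consequently,

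$$\mathbb E[(\hat x-x_j)^2\mid E]\le\mathbb E[(\hat x-x_i)^2\mid E]+\beta .$$

The two expectations sum to at least $\frac12\mathbb E(x_i-x_j)^2=\operatorname{Var}(x_i)$. Thus $\mathbb E[(\hat x-x_i)^2\mid E]\ge(\operatorname{Var}(x_i)-\beta)/2$. Multiply by $\mathbb P(E)$ and use $\operatorname{Var}(x_i)\le1/4$. $\blacksquare$

**Remark 3.** For $J=1$, Theorem 4 covers every agent $i\ne m$ with a neighbor other than $m$. This is the condition of [1, Theorem 2], but the messages have $e^{O(B)}$ entries. For $J=\max\{1,\lfloor B/2\rfloor\}$, the number $M$ is bounded in terms of $s$ and $\delta$, so the messages in Step 4 have $O(B)$ entries. Every group then has at least two members, and all agents other than $m$ are covered whenever deleting $m$ leaves the graph weakly connected. The constants have not been optimized and are large.

### B. Privacy Against External Eavesdroppers

By Bayes' rule, given all reports $z$, the values $v_i$ are independent with laws $\nu_i\propto q\lambda_i$. Put $L_i=d\nu_i/d\hat\nu_i$ and $\chi_i=\operatorname{Var}_{\hat\nu_i}(L_i)$. We first show that the decoys have nearly the right law.

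**Lemma 5.** $\mathbb E\chi_i\le C_0B/(\beta^2N)$.

*Proof.* Each report has density $\beta q+1-\beta\le3/2$. The mean of (11) is therefore the projection of $q$ onto $\mathcal S$, and each of its coefficients has variance at most $3/(2\beta^2(N-1))$. Clipping does not increase the distance to $q$. By (10),

$$\mathbb E\|q_i-q\|_{L^2(\lambda)}^2\le\frac BN+\frac{3\dim\mathcal S}{2\beta^2(N-1)}\le\frac{8(s+1)B}{\beta^2N}.$$

The function $L_i$ equals $q/q_i$ divided by its $\hat\nu_i$-mean, which is at least $1/3$. Also, $q_i\ge1/2$ and $\hat\nu_i\le3\lambda_i$. Hence

$$\chi_i\le9\int(q/q_i-1)^2\,d\hat\nu_i\le108\int(q-q_i)^2\,d\lambda_i .$$

The report $z_i$ is independent of $q_i$ and has density at most $3/2$. Thus $\mathbb E\chi_i\le162\,\mathbb E\|q_i-q\|_{L^2(\lambda)}^2$, which proves the claim. $\blacksquare$

**Theorem 5.** Algorithm 1 is $\delta$-private for every $1\le J\le B$.

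*Proof.* The messages are determined by $z$, the vectors $u=(u_j)_j$, and independent perturbations. By Jensen's inequality, it suffices to bound the leakage from $(z,u)$. Fix $i$ and $f$, and put $h(v)=\mathbb E[f(x_i)\mid v_i=v]$. The algorithm uses $x_i$ only through $v_i$, so we may replace $f(x_i)$ by $h(v_i)$.

Let $\bar h=\mathbb E[h(v_i)\mid z]$. The law $\nu_i$ is a mixture of $q\lambda$ and a point mass of weight at most $3\beta$. Hence

$$|\bar h-\mathbb Eh(v_i)|\le3\beta.\tag{13}$$

Now condition on $z$. Different groups are independent, so only the group $g$ of agent $i$ matters. Let $U^k$ be the vector of the $k$-th entries of the $u_j$ in this group, and put $L(U^k)=\prod_jL_j(U_j^k)$. Let $\hat{\mathbb E}$ refer to the law under which $U^1,\dots,U^M$ are i.i.d. with distribution $\prod_j\hat\nu_j$.

Given $K_g=k$, the array has density $L(U^k)$ with respect to that law, and $v_i=U_i^k$. Bayes' rule gives

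$$\mathbb E\Big[\big|\mathbb E[h(v_i)\mid z,u]-\bar h\big|\ \Big|\ z\Big]=\hat{\mathbb E}\Big|\frac1M\sum_{k=1}^ML(U^k)\big(h(U_i^k)-\bar h\big)\Big|\le\sqrt{\frac{\hat{\mathbb E}L^2}M}.\tag{14}$$

The inequality holds because the summands are i.i.d. with mean zero and $|h-\bar h|\le1$.

We have $\hat{\mathbb E}L^2=\prod_j(1+\chi_j)\le\exp\sum_j\chi_j$, and the group has at most $2N/J$ members. By Lemma 5 and Markov's inequality, $\sum_j\chi_j\le2C_0B/(\beta^3J)$ except with probability $\beta$. In that case, (12) makes (14) at most $\beta$. The left side of (14) never exceeds $1$, so its expectation is at most $2\beta$. Adding (13) gives $5\beta=\delta$. $\blacksquare$

**Corollary 1.** Fix $s\ge0$ and $0<\delta<1/24$, and let Assumptions 1 and 2 hold. There are positive constants $c,C,B_0$, depending only on $s$ and $\delta$, with the following property. Whenever $B\ge B_0$, the infimum of $H(K)$ over the $\delta$-private algorithms on $\mathcal G$ with accuracy $\Delta$ lies between $cB$ and $CB$.

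*Proof.* Theorems 3 and 5 give the upper bound. For the lower bound, apply Theorem 2 with $\eta=(1/24-\delta)/2$. If $H(K)\le cB$, then for some density the eavesdropper's average squared error is at most $\eta+(cB)^{-2}$. For large $B$, this is below $1/24-\delta$, contradicting $\delta$-privacy. $\blacksquare$

Unlike the scheme of [1], Algorithm 1 never transmits the consensus value. The next result allows that value to be announced with finite precision.

**Theorem 6.** Let $J=1$, and suppose that the eavesdropper is also told a fixed function $e$ of $\bar v$ taking at most $S$ values. If $M$ is replaced by $SM$, which adds $\log S$ to $H(K)$, then the leakage in Definition 1 is at most $\delta+N^{-1/2}$.

*Proof.* Repeat (14) for each value $e_0$ of $e$. In the $k$-th summand, insert the indicator that $U^k$ produces $e_0$, and replace $\bar h$ by $\mathbb E[h(v_i)\mid z,e=e_0]$. The summands again have mean zero. By the Cauchy–Schwarz inequality, the sum of the resulting bounds over $e_0$ is at most $(S\,\hat{\mathbb E}L^2/(SM))^{1/2}$. As before,

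$$\mathbb E\big|\mathbb E[h(v_i)\mid z,u,e]-\mathbb E[h(v_i)\mid z,e]\big|\le2\beta .$$

Let $I$ be the set of agents that drew their reports from $\lambda$. The data $(z,I,\sum_{j\in I}v_j)$ determine $(z,e)$. Given $(z,I)$, the values $v_j$, $j\in I$, are i.i.d. with density $q$. By symmetry, the variables $h(v_j)-\mathbb Eh(v_j)$, $j\in I$, have a common conditional mean $\phi$ given these data. This is also the conditional mean of their average, so $\mathbb E[\phi^2\mid I]\le1/|I|$.

By symmetry again, $\mathbb E[1/|I|;\ i\in I]\le1/N$. Since $\mathbb P(i\notin I)=\beta$, the leakage from $(z,e)$ is at most $\beta+N^{-1/2}$. The total is at most $3\beta+N^{-1/2}$. $\blacksquare$

**Remark 4.** Definition 1 concerns one state at a time and an eavesdropper without side information. This weak requirement strengthens Theorem 2, but it also limits Theorems 5 and 6. They do not give joint secrecy of all states. Nor do they cover an eavesdropper who is told an initial state, the exact real average, or $K$.

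## V. An Illustrative Example

Suppose that a single encoder holds all $N$ states. Following the cyclic construction of [11], let it send the state vector shifted cyclically by a secret amount, uniform on $\{0,\dots,M-1\}$ with $M\le N$. The transmitted vector is i.i.d., is independent of the shift, and has the exact average. The posterior mean of $f(x_i)$ is an average of $M$ i.i.d. terms, so the leakage is at most $1/(2\sqrt M)$. For example, 12 bits give leakage below $0.01$ for every density and every $N\ge4096$.

For the same leakage and large $N$, Corollary 1 gives the following comparison.

| Smoothness and accuracy | Single encoder | Network |
|---|---|---|
| $s=0$, exact | 12 bits | $\Theta(N)$ bits |
| $s=1$, exact | 12 bits | $\Theta(N^{1/3})$ bits |
| $s=2$, exact | 12 bits | $\Theta(N^{1/5})$ bits |
| $s=1$, $\Delta=N^{-5/6}$ | 12 bits | $\Theta(N^{1/3})$ bits |
| $s=1$, $\Delta=N^{-2/3}$ | 12 bits | $\Theta(N^{1/6})$ bits |

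Lemma 4 explains the gap. Two cyclic shifts have the same histogram, but a vector that takes half of its coordinates from each generally does not. In a network with a short secret, such mixed vectors must also lead to nearly the same inference about the density.

## VI. Conclusions

For i.i.d. states with an unknown density in $\mathcal P_s$, individual privacy against an eavesdropper on all links costs $\Theta(B)$ shared secret bits, for fixed small leakage and large $B$. The lower bound holds for every discrete-time algorithm with a discrete secret. Edge-based perturbations combined with learned decoys attain it on every strongly connected and balanced graph. The optimal dependence on the leakage $\delta$, and the extension of the lower bound to continuous time, remain open.
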